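# Logarithmically slow freezing in the minority game with over-corrected market impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-agent equations that describe the batch minority game with infinitely many agents, for market-impact correction $\eta>1$ and initial valuations of fixed size. We prove that the correlation function cannot approach a frozen state faster than an inverse power of $\log t$. The exponent is independent of all parameters. For $\eta>(1+\alpha^{-1/2})^2$ we also prove that freezing does occur, without aging and with finite integrated response, and that the response to late perturbations obeys the same lower bound. In this range the stationary picture of Heimel and De Martino admits no power-law rate of convergence. The case $\eta\le1$ is not covered.

---

In the minority game [1], $N$ speculators score their trading strategies and are rewarded for acting against the majority. A parameter $\eta$ measures how much of their own effect on the market they discount [2]. The original game has $\eta=0$, the exact correction is $\eta=1$, and $\eta>1$ is an over-correction. Static calculations find many stationary states once $\eta$ is large enough [2, 3]. Using the dynamical theory of [4], Heimel and De Martino [5] located a line, lying below $\eta=1$, beyond which the stationary state remembers its preparation. They saw no aging in runs of several hundred rounds. In their picture, memory is laid down during an initial transient, after which frozen agents hardly respond.

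This Letter asks how short that transient can be. We show that for $\eta>1$ it outlasts every power of time. Each change of strategy gives a random kick to the score drifts of the other agents. Self-consistency imposes a sum rule on these kicks, which forces agents to switch almost as soon as their drift changes sign. Since a score is a sum over the whole past, this is possible only if very few agents switch while the age of the game doubles.

The idea that mutual kicks drive a glass to marginal stability comes from heuristic work on spin glasses [6, 7]. The closest precedent known to us is the asymptotic analysis of the Hébraud–Lequeux model in [8], where Brownian kicks are postulated and the activity decays as $t^{-2}$. Here the kicks are derived, together with bounds on the retarded self-interaction. The batch game is also a form of fictitious play. The exponential lower bounds of [9] for that rule in potential games use specially constructed payoffs, whereas our couplings are random.

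We first fix the model. Agent $i$ has two random strategies for $\alpha N$ information patterns and selects one through the sign of a score difference $y_i$. For $N\to\infty$, the generating functional method [4, 5] reduces the batch dynamics to

$$y_{t+1}=y_t-\alpha\sum_{a\le t}(\mathsf I+\mathsf G)^{-1}_{ta}s_a+\alpha\eta s_t+\sqrt\alpha\,z_t+\theta_t,\qquad s_t=\operatorname{sgn}y_t .\tag{1}$$

The noise $z$ is centred Gaussian with covariance $(\mathsf I+\mathsf G)^{-1}(\mathsf E+\mathsf C)(\mathsf I+\mathsf G^T)^{-1}$, where $\mathsf E$ has all entries equal to one and

$$C_{tt'}=\mathbb E\,s_ts_{t'},\qquad G_{tt'}=\partial\,\mathbb E s_t/\partial\theta_{t'}.\tag{2}$$

Everything is evaluated at $\theta=0$. We take these equations, which are solved recursively in $t$, as the definition of the model. The initial value $y_0\ge0$ is deterministic and $\operatorname{sgn}0=1$. By symmetry this describes the starts $y_i(0)=\pm y_0$. The agent *switches at $t$* if $s_{t+1}\ne s_t$.

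**Theorem.** *There is an absolute constant $\nu$ such that the following holds for all $\alpha>0$, $\eta>1$ and $y_0\ge0$.*

*(i) If $\eta>(1+\alpha^{-1/2})^2$, then $C_{t+1,t}\to1$.*

*(ii) If $C_{t+1,t}\to1$, then the agent almost surely switches finitely often, $C_{tt'}\to1$ as $t,t'\to\infty$, and $\sum_aG_{ta}$ has a finite limit. Nevertheless, for all large $t$,*

$$1-\lim_{t'\to\infty}C_{t't}\ge(\log t)^{-\nu},\qquad \liminf_{t'\to\infty}\sum_{a>t}|G_{t'a}|\ge(\log t)^{-\nu}.\tag{3}$$

If the hypothesis of (ii) fails, the correlations do not tend to one at all. Hence, for *every* $\eta>1$, we have $\sup_{t',t''\ge t}(1-C_{t't''})\ge(\log t)^{-\nu}$ for large $t$.

For the proof we rescale. Put $Y=y/(2\sqrt\alpha)$, $\xi=z/2$, $k=\sqrt\alpha(\eta-1)/2>0$ and

$$q_t=\frac{\sqrt\alpha}2\Big[s_t-\sum_{a\le t}(\mathsf I+\mathsf G)^{-1}_{ta}s_a\Big].$$

The reaction term $q_t$ depends only on $s_0,\dots,s_{t-1}$. The drift in the direction of the current strategy is

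$$x_t=s_t(Y_{t+1}-Y_t)=k+s_t(\xi_t+q_t).\tag{4}$$

A switch at $t$ requires $x_t\le0$. We call $|x_t|$ its *overshoot*, and write $\rho_t=(1-C_{t+1,t})/2$ for its probability. By induction on $t$, the noise is non-degenerate and all sign patterns $s_1,\dots,s_t$ occur with positive probability. In particular $\rho_t>0$. Constants $c,C>0$ may depend on $\alpha,\eta,y_0$, while $C_*$ denotes absolute constants.

Let $\mathcal G_t=\sigma(s_0,\dots,s_t)$, $\mathcal H=L^2(\mathcal G_\infty)\oplus\mathbb R$ and $\hat s_t=s_t\oplus1$. The variables $((\mathsf I+\mathsf G)z)_t$ have covariance $\langle\hat s_t,\hat s_{t'}\rangle$. After adjoining independent Gaussians, we can write them as $T\hat s_t$, where $T$ is an isometry of $\mathcal H$ onto a centred Gaussian space. Let $\Pi$ be the orthogonal projection onto that space, and abbreviate $T(g\oplus0)$ to $Tg$. Gaussian integration by parts gives

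$$\Pi s_t=\sqrt\alpha\sum_{a<t}G_{ta}z_a.\tag{5}$$

With $K(g\oplus b)=\alpha^{-1/2}T^{-1}\Pi g$, it follows that

$$2\xi_t=T(1-K)\hat s_t,\qquad q_t\oplus q_t^+=\tfrac12T^{-1}\Pi s_t,\tag{6}$$

where $q_t^+$ is the value of $q_t$ on the path $s\equiv1$. If $g$ vanishes outside an event of probability $p$, then Cauchy–Schwarz and the Gaussian tail give

$$\|\Pi g\|\le C_*\sqrt{p\log(e/p)}\,\|g\|.\tag{7}$$

We can now establish freezing. By (6), $\xi_t+q_t=h+Ws_t$, where $h=\frac12T(0\oplus1)$ and $W$ is bounded, with the symmetric form

$$2\langle g',Wg\rangle=\langle g',Tg\rangle+\langle Tg',g\rangle-\alpha^{-1/2}\langle\Pi g',\Pi g\rangle .$$

Put $\Phi_t=\langle h,s_t\rangle+\frac12\langle s_t,Ws_t\rangle$ and $D=s_{t+1}-s_t$. Since a switch needs $x_t\le0$, we have $\langle h+Ws_t,D\rangle\ge2k\rho_t$. Therefore

$$\Phi_{t+1}-\Phi_t\ge2k\rho_t-\Big(1+\frac1{2\sqrt\alpha}\Big)\sqrt{\rho_t}\,\|\Pi D\|.$$

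The sequence $\Phi_t$ is bounded, and $\|\Pi D\|\le2\sqrt{\rho_t}$. Thus $\sum\rho_t<\infty$ when $2k>2+\alpha^{-1/2}$, which proves (i). By (7), the same conclusion holds for every $k>0$ if $\rho_t\to0$. We assume this from now on, so $s_t$ has a limit $s_\infty$.

Let $n_t$ count the switches at times $\ge t$, and let $\tau_t\le\infty$ be the first of them. The natural clock is

$$u_t=\mathbb E\,n_t=\sum_{a\ge t}\rho_a .$$

We write $u$ for $u_t$, and $o(1)$ refers to $t\to\infty$. For $a\le b\le\infty$ and $\varepsilon>0$, equations (6) and (7) give

$$\|\xi_a-\xi_b\|\le C(u_a-u_b)^{1/2},\qquad \|q_a-q_b\|+\|\Pi(s_a-s_b)\|\le C_\varepsilon(u_a-u_b)^{1-\varepsilon}.\tag{8}$$

Suppose a sequence has increments of $L^p$ norm at most $C(u_a-u_b)^\vartheta$, with $1/p<\vartheta\le1$. Then its $p$-variation on $[t,\infty]$ has $L^p$ norm at most $Cu^\vartheta$. To see this, interpolate linearly in the clock and split each interval into dyadic ones, at most two of each size. We apply this to $\xi$ with any $p>2$, and to $q$ with $p=2$.

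Let $\omega_t$ be the sum of the oscillations of $\xi$ and $q$ on $[t,\infty]$. By (4), $\xi+q$ moves by at least $2k$ between consecutive switches. So $n_t-1$ is at most $k^{-4}\mathrm{Var}_4(\xi)^4+k^{-2}\mathrm{Var}_2(q)^2$, and

$$\mathbb E(n_t-1)_+\le u^{2-o(1)},\qquad \mathbb P(\omega_t>d)\le u^{2-o(1)}d^{-2}\quad\text{for }d\ge\tfrac12u^{0.499}.\tag{9}$$

Likewise, an agent who has switched in $[b,t)$ has $x_t\ge2k-\omega_b$. The limit $x_\infty$ exists, and it is non-negative because $s_tY_t\ge0$. Finally, $1-\mathbb E s_\infty s_t\sim2u_t$. Our main task is thus to bound $u_t$ from below.

Two preparatory facts are proved in the Appendix. Their numerical exponents are not optimized.

**Lemma 1.** *The event $F_t=\{t<\tau_0<\infty,\ x_t\ge\sqrt u/2\}$ has probability at least $u^{1+o(1)}$. Moreover, for all $\varepsilon,m>0$ and large $t$,*

$$u_a\ge u_t^{1-\varepsilon}\quad\Longrightarrow\quad a\le u_t^{m}\,t.\tag{10}$$

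**Lemma 2.** *For large $t$ we have $\rho_t\le u^{1.09}$ and $\mathbb P(x_t\le u^{0.499})\le u^{0.996}$. There are a filtration $(\mathcal F_a)$, to which $\xi$ is adapted, and an adapted sequence $(X_a)_{a\ge t}$ with $X_t=x_t$, with these properties.*

- *The variable $s_t(X_{a+1}-X_a)$ is $N(0,\rho_a)$ and independent of $\mathcal F_a$. These variables and $\xi$ are jointly Gaussian.*
- *Outside an event of probability $u^{1.05}$, the following holds. If $x_t\le u^{0.45}$, then $|x_a-X_a|\le u^{0.51}$ for $t\le a\le\tau_t$. Otherwise $\tau_t=\infty$.*

We regard $X$ as a Brownian motion, with increments independent of $\mathcal F_t$, observed at the times $u-u_a$.

Write $\mu_a[f]=\mathbb E[f(x_a,u_a);\text{switch at }a]$, and let $t\le t'\le\infty$. Suppose that $\partial_vf=\frac12\partial_x^2f$ and $|f|+\sqrt u\,|\partial_xf|\le e^{-x^2/(Cu)}$ for $u_{t'}\le v\le u$. Then

$$\mathbb E f(x_{t'},u_{t'})+\sum_{t\le a<t'}\mu_a[f]=\mathbb E f(x_t,u_t)+O(u^{1.001}).\tag{11}$$

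Indeed, agents with $x_t>u^{0.499}$ contribute at most $u^{1.002-o(1)}$, by (9). For the others, stop the martingale $f(X_a,u_a)$ at $\min(\tau_t,t')$. Replacing $X$ by $x$ costs $O(u^{0.01}u^{0.996}+u^{1.05})$. All terms that follow a first switch cost $u^{2-o(1)}$. For the positive part $f^+$ we have a submartingale, and the same argument gives (11) with $\ge$ in place of equality.

We next derive the sum rule. Let $t_j$ be the first time with $u_t\le2^{-j}$, and call $[t_j,t_{j+1})$ *cell $j$*. By Lemma 2, $u_{t_j}\sim2^{-j}$. Until the Appendix, cell indices start at a fixed large value. Put $\delta_j=2^{-j/1000}$. Let $g_v$ be the $N(0,v)$ density and $\psi(x,v)=xg_v(x)/v$. Define

$$r_j=\sum_{a\in\text{cell }j}\mu_a[|\psi|],\qquad \Lambda_j=2^j\sum_{a\in\text{cell }j}\mu_a\big[\min(2^{j/2}|x|,1)\big]\le1,\qquad \tilde\Lambda_j=\sum_l2^{-|l-j|/2}\Lambda_l .$$

Since $\psi\le0$ at switches, applying (11) cell by cell gives $\mathbb E\psi(x_{t_j},u_{t_j})=a_0+\sum_{l<j}r_l+O(\delta_j)$ for some constant $a_0$.

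Take $\varphi\in C_c^\infty(\mathbb R)$ with $\int\varphi=0$, and set $\epsilon=2^{-j/2}$. We claim that

$$\epsilon^{-2}\,\mathbb E\varphi(x_\infty/\epsilon)=\int|y|\varphi+\Big(a_0+\sum_{l<j}r_l\Big)\int y\varphi+O(\tilde\Lambda_j)+O(\delta_j),\tag{12}$$

where the constant in $O(\tilde\Lambda_j)$ depends only on $\varphi$. To prove this, let

$$f(x,v)=\epsilon^{-1}\int\varphi(y)g_v(x-\epsilon y)\,dy,\qquad \tilde f=f-\psi\int y\varphi .$$

Both functions solve the heat equation. For $v\ge\epsilon^2/4$, Taylor's formula gives

$$|\tilde f|+\sqrt v\,|\partial_x\tilde f|\le C_\varphi\,\epsilon v^{-3/2}e^{-x^2/4v}.$$

For $v\le\epsilon^2$ we have $|f|+\epsilon|\partial_xf|\le C_\varphi\epsilon^{-2}e^{-x^2/4\epsilon^2}$. Apply (11) to $\tilde f$ on each cell $l<j$, and to $f$ on $[t_j,\infty)$. The errors and the initial term add up to $O(\delta_j)$.

In the switching terms, replace $x_a$ by $0$. This costs $O(\tilde\Lambda_j)$ and leaves $\sum_a\rho_af(0,u_a)$, because $\psi(0,v)=0$. Now $\rho_a\le u_a^{1.09}$ and $|\partial_vf(0,v)|\le C\epsilon(v+\epsilon^2)^{-5/2}$. So this sum differs by $O(\delta_j)$ from

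$$\int_0^\infty f(0,v)\,dv=-\int|y|\varphi,$$

where we used $\int_0^\infty[g_v(0)-g_v(y)]\,dv=|y|$. This proves (12).

If $\varphi$ is supported on the negative axis, the left side of (12) vanishes. Fixing such a function with $\int y\varphi=1$, we obtain the sum rule

$$\Big|a_0+\sum_{l<j}r_l-1\Big|\le C_*\tilde\Lambda_j+C\delta_j.\tag{13}$$

In particular $\sum r_l<\infty$.

We also need to know how many agents have a small drift. Choosing $\varphi\ge1_{[0,1]}$ on the positive axis in (12) gives $\mathbb P(x_\infty\le\epsilon)\le C\epsilon^2$. In Lemma 2, $X_\infty\le X_t$ with conditional probability $1/2$. Hence

$$\mathbb P(x_t\le z\sqrt u)\le Cz^2u\qquad(1\le z\le u^{-0.05}).\tag{14}$$

For a lower bound, put $M_t=\mathbb E\psi^+(x_t,u_t)$. Lemma 2 and the reflection principle give $\mathbb P(F_t)\le CuM_t+Cu^{1.05}$. So $M_{t_j}\ge2^{-o(j)}$ by Lemma 1. The submartingale form of (11) gives $M_{t_{j+1}}\ge M_{t_j}-C\delta_j$, and therefore $\liminf M_{t_j}>0$. Together with (14), this yields constants $0<z_0<z_1$ such that

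$$\mathbb P(z_0\sqrt u\le x_t\le z_1\sqrt u)\ge cu\qquad(t=t_j).\tag{15}$$

The next lemma shows that a fast-running clock produces overshoots.

**Lemma 3.** *For every $L\ge1$ there are $c,\beta_L>0$ such that the following holds for large $j$. Let $t=t_j$ and $16u^{0.02}\le\beta\le\beta_L$. Suppose that $t<a<a'$ satisfy*

$$u/8\le u_a\le2u/3,\qquad u_a-u_{a'}\ge\beta u,\qquad a'-a\le L(a-t).$$

*Then, with probability at least $c\beta^{3/2}u$, we have $a\le\tau_t<\infty$ and the overshoot at $\tau_t$ lies in $[\sqrt{\beta u},2\sqrt u]$.*

*Proof.* Put $w=\sqrt{\beta u}$ and $\sigma=u-u_a$. Starting from the event in (15), require the Brownian motion $X$ to do the following.

1. Stay above $5Lw$ on $[0,\sigma]$, and end below $6Lw$.
2. Stay above $-4w$ on $[\sigma,\sigma+w^2]$, and end below $-3w$.
3. Stay in $[-\sqrt u,-2w]$ on $[\sigma+w^2,u]$.

For small $\beta_L$, the conditional probabilities are at least $c\beta$, $c$ and $c\sqrt\beta$. The exceptional event of Lemma 2 is negligible in comparison, and the coupling error is at most $w/4$.

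The first stage adds at least $4.75Lw(a-t)$ to $s_tY$. The second removes at most $4.25w(a'-a)$. So neither stage contains a switch. In the third stage $x\in[-2\sqrt u,-w]$ up to the first switch. That switch must occur, because $x_\infty\ge0$. ∎

For fixed $L$ and $\beta$, the hypothesis of Lemma 3 can hold for only finitely many $j$. Indeed, at least half of the switches it produces occur while the clock exceeds $c\beta^{3/2}u/2$. They contribute a fixed positive amount to $\sum_{l\ge j}r_l$, which tends to zero.

Taking $a=t_{j+1}$ and $a'=t_{j+2}$, we conclude that the ratio of consecutive cell lengths diverges. Hence $t_{j+1}/t_j\to\infty$. Now measure the activity during one doubling of the age by

$$\beta_j=2^j\max_{a\in\text{cell }j}(u_a-u_{2a}).$$

Apply Lemma 3 with $t=t_{j-1}$, $a'=2a$ and $L=2$. By the preceding remark, $\beta_j\to0$. Unless $\beta_j\le C2^{-j/50}$, we may take $\beta=\beta_j/2$, and then $\sum_{l\ge j}2^{-l}\Lambda_l\ge c\beta_j^22^{-j}$. In both cases

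$$\beta_j^2\le C\tilde\Lambda_j+C\delta_j.\tag{16}$$

Conversely, a slow clock makes large overshoots rare. This is also proved in the Appendix.

**Lemma 4.** *Let $\beta=\max(\beta_{j-1},\beta_j)$. The mean number of switches in cell $j$ with overshoot above $4\cdot2^{-j/2}$ is at most $C2^{-j}(\beta^3+\delta_j)$.*

The remaining switches contribute at most $C_*r_j$ to $\Lambda_j$. With (16), this gives

$$\Lambda_j\le C_*r_j+o(1)\tilde\Lambda_j+C\delta_j .$$

So $\Lambda_j\to0$, and (13) becomes

$$R_j:=\sum_{l\ge j}r_l\le C_*\tilde\Lambda_j+C\delta_j .$$

We close these two inequalities by a hole-filling argument [10]. For $0<\gamma\le1/2000$ and an integer $J$, let

$$w_j=\min\big(2^{\gamma j},\,2^{\gamma J-(j-J)/4}\big).$$

Since $w_j/w_l\le2^{|j-l|/4}$, we have $\sum w_j\tilde\Lambda_j\le C_*\sum w_j\Lambda_j<\infty$. Absorbing the $o(1)$ term, we find, uniformly in $J$,

$$\sum w_j\Lambda_j+\sum w_jR_j\le C_*\sum w_jr_j+C.\tag{17}$$

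On the other hand, $\sum w_jR_j=\sum_lr_l\sum_{j\le l}w_j$ and $w_{l-i}\ge2^{-\gamma i}w_l$. Choose the absolute constant $\gamma$ so small that $\sum_{i\ge0}2^{-\gamma i}>2C_*$. Then the sum on the right of (17) can be absorbed, apart from finitely many terms.

Letting $J\to\infty$ gives $\tilde\Lambda_j\le C2^{-\gamma j}$, and hence $\beta_j\le C2^{-\gamma j/2}$. Crossing cell $j$ therefore takes at least $c2^{\gamma j/2}$ doublings of the age. This means that

$$u_t\ge c(\log t)^{-2/\gamma},\tag{18}$$

which proves the first bound in (3).

For the second bound, let $t=t_j$ and $Z=s_t(X_\infty-X_t)$. The covariance $\mathbb E Z\xi_a$ vanishes for $a\le t$ and is $O(u)$ for $a>t$. By (5),

$$|\mathbb E Zs_\infty|\le Cu\,\liminf_{t'\to\infty}\sum_{a>t}|G_{t'a}|.$$

By (9), $\mathbb E Zs_\infty=2\,\mathbb E[X_t-X_\infty;\tau_t<\infty]+O(u^2)$. The exceptional event of Lemma 2 contributes $O(u^{1.54})$ to the expectations below.

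- On $\{x_t>0\}$, optional stopping replaces $X_\infty$ by $X_{\tau_t}$, and $X_t-X_{\tau_t}\ge x_t-u^{0.51}$. An agent counted in (15) switches with probability at least $c$. So this part is at least $cu^{3/2}$.
- On $\{x_t\le0\}$, the expectation equals $\mathbb E[X_\infty-X_t;\tau_t=\infty,\ x_t\le0]$. This is at least $-Cu^{1.51}$, because $x_\infty\ge0$.

Thus the lower limit is at least $c\sqrt u$. By monotonicity this extends to all large $t$, and (18) completes (3). The convergence of $\sum_aG_{ta}$ is shown at the start of the Appendix.

To sum up, for $\eta>(1+\alpha^{-1/2})^2$ the absence of aging and the finite integrated response proposed in [5] do hold. However, the frozen state is approached at best logarithmically, so its transient has no characteristic time. The same lower bound applies for every $\eta>1$ at which the agents freeze. In that case (12) also gives $\mathbb P(|\lim y_t/t|\le d)\sim d^2/4\alpha$ as $d\to0$, a pseudogap of the kind discussed in [7, 8].

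We have not determined the best $\nu$ or proved a matching upper bound. Reading the time of [8] as $\log t$ suggests, heuristically, that $u_t$ is of order $1/\log t$. Our argument needs late switches to be almost irreversible. It therefore says nothing about $\eta\le1$, which includes the values in figure 1 of [5].

## Appendix

We use the Cameron–Martin formula and the inequalities of Dudley and Borell [11]. If a centred Gaussian sequence has standard deviations at most $\sigma\le1/2$ and increments bounded as for $\xi$ in (8), its supremum has mean at most $C\sigma\sqrt{\log(1/\sigma)}$. For any bounded centred Gaussian family with standard deviations at most $\sigma$, the supremum exceeds its mean by $\lambda$ with probability at most $e^{-\lambda^2/2\sigma^2}$.

Call a deterministic path $h$ a *shift of norm $\|Z\|$* if $h_t=\mathbb E Z\xi_t$ for some $Z$ in the closed span of $\xi$. By Cameron–Martin and Hölder, translating an event by such a path changes $\sqrt{\log(1/\mathbb P)}$ by at most $\|Z\|$.

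For every $e\in\mathcal H$, the path $\langle e,\hat s_t\rangle$ is a shift of norm at most $C\|e\|$. Indeed, the spin path takes countably many values, so (7) shows that $K$ is compact. By (5), $K$ is strictly triangular in the sequence $\hat s_t$. Thus $1-K$ has dense range in the closed span of this sequence, and it is invertible there by the Fredholm alternative. The claim follows from (6).

In particular, $q^+$ and the constant path $1$ are shifts. For the latter, (5) gives $2\sqrt\alpha\sum_aG_{ta}=\mathbb E Zs_t$, which converges.

Let $\bar\tau$ be the last switching time. The variable $u_{\bar\tau}^{-0.2}$, taken to be zero if there is no switch, is square integrable. Hence there is a shift

$$\hat h_t=\mathbb E\big[u_{\bar\tau}^{-0.2}(1-s_\infty s_t)\big]\ge cu_t^{0.8},\qquad \hat h_\infty=0 .$$

Here we used that $\mathbb P(s_t\ne s_\infty)>0$ for every $t$. Otherwise (6) would give $x_\infty=x_t$, whereas $x_t$ is negative with positive probability.

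**Proof of Lemma 1.** Fix $L\ge1$ and a small $v_0=2^{-j_0}$, and put $v_a=\min(u_a,v_0)$. Call $j\ge j_0$ *fast* if $t_{j+1}\le Lt_j$. Let $m_L$ be the number of fast $j$ with $2^{-j-1}\ge u$. Consider the increasing set

$$\mathcal E=\Big\{(w_a)_{a\le t}:\ w_t\ge\sqrt u,\ \ \sum_{a\le b}(w_a-\sqrt u)\ge0\ \text{ for all }b\le t\Big\}.$$

We first show that a standard Brownian motion $B$ satisfies

$$\mathbb P\big((B(v_a))\in\mathcal E\big)\ge c\sqrt u\;e^{c_Lm_L},\tag{A.1}$$

with $c_L>0$ independent of $v_0$.

Put $U=B-\sqrt u$ on $[u,v_0]$. Let $Q$ be the law on this interval of a three-dimensional Bessel process started from $0$ at time $0$. On positive paths, $d\mathbb P/dQ$ is $U(u)/U(v_0)$ times the ratio of the two densities of $U(u)$. By scaling,

$$\mathbb E_Q\log(d\mathbb P/dQ)=\tfrac12\log(u/v_0)+O(1).$$

For each fast $j$ counted by $m_L$, let $I_j$ be an open half of $[2^{-j-1},2^{-j}]$ containing no more of the points $v_a$ than the other half. Let $\Sigma_j=\sum_{a<t_j}\sqrt{v_a}$. Let $S_j$ be the sum of $U(v_a)$ over those $a<t_j$ for which $v_a$ lies in none of these intervals. These indices carry at least a third of $\Sigma_j$, and $\mathbb E_Q[1/U(v)]\le v^{-1/2}$. Jensen's and Markov's inequalities therefore show that

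$$A_j=\{S_j\ge\Sigma_j/6\}$$

has $Q$-probability at least $1/2$.

Require $U>0$ everywhere, except that on $I_j$ we only require $U(v)>-\sqrt v/(6L)$ when $A_j$ holds. Such paths lie in $\mathcal E$. Indeed, suppose the last negative term of a partial sum belongs to cell $j$. All its negative terms then total at least $-\Sigma_{j+1}/(6L)\ge-\Sigma_j/6$, and $S_j$ compensates for them.

Given $U$ outside the intervals $I_j$, the remaining pieces are independent Brownian bridges. Lowering the barrier on $I_j$ multiplies the probability of that bridge by $1+\kappa_j$. By scaling, the $Q$-law of $\kappa_j$ is one of two fixed laws on $(0,\infty)$. The required event thus has probability

$$\mathbb E_Q\Big[\frac{d\mathbb P}{dQ}\prod_j(1+\kappa_j1_{A_j})\Big],$$

and Jensen's inequality gives (A.1).

We now transfer (A.1) to the noise. The variables $T(-s_\infty1_{\bar\tau=a})$ are independent, with variances at most $\rho_a$. Add independent Gaussians to raise these variances to $\rho_a$, and use the results as the increments $B(u_a)-B(u_{a+1})$. By (6), (8) and (9), the error

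$$e_a=\xi_a-\xi_\infty-B(u_a)$$

has norm at most $u_a^{1-o(1)}$. Dudley's bound on each cell gives $\mathbb E\sup_a|e_a|u_a^{-0.8}<\infty$.

Consider the Gaussian family consisting of $\xi_\infty$ and all the variables $u_a^{-0.8}(\xi_a-\xi_\infty-B(v_a))$. Split each member into its conditional mean given $B|_{[0,v_0]}$ and an independent remainder. The conditional means have standard deviations at most some $\delta>0$, with $\delta\to0$ as $v_0\to0$. This is because $\|e_a\|u_a^{-0.8}\to0$, while the projection of each fixed variable tends to zero.

Put $\lambda=4\delta\sqrt{\log(1/u)}$. By Borell's inequality for the conditional means, and independence for the remainders, the whole family is bounded by $\lambda$ on at least a quarter of the event in (A.1). At the cost of a further factor $\sqrt u/(5\lambda)$, we may confine $\xi_\infty$ to a deterministic interval $[w,w+\sqrt u/2)$ with $|w|\le\lambda$.

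Translate $\xi$ by

$$C\lambda\hat h-w-\sqrt u/2-k-q^+ .$$

This is a shift of norm at most $C\lambda$, with $C$ independent of $v_0$. The drift $x^+=k+\xi+q^+$ of an agent who has never switched then satisfies

$$(x_a^+-x_\infty^+)_{a\le t}\in\mathcal E,\qquad -\sqrt u/2\le x_\infty^+<0 .$$

These conditions imply $F_t$. Hence

$$u_t\ge u_{t+1}\ge\mathbb P(F_t)\ge u^{1+C\delta+o(1)}e^{c_Lm_L}.$$

Since $\delta$ is arbitrary, $\mathbb P(F_t)\ge u^{1+o(1)}$ and $m_L=o(\log(1/u))$ for every $L$. Between the clock values $u^{1-\varepsilon}$ and $u$, the age is therefore multiplied by at least $L^{(\varepsilon-o(1))\log_2(1/u)}$. Taking $L$ large gives (10). ∎

**Proof of Lemma 2.** From $s_tY_t\ge0$ we get

$$-x_t\le\frac{Y_0}t+\frac1t\sum_{a<t}\big(|\xi_a-\xi_t|+|q_a-q_t|\big).$$

By (8) and (10), the $\xi$ terms have $L^p$ norm at most $u^{1/2-o(1)}$ for every $p$. The other terms have $L^2$ norm at most $u^{1-o(1)}$. Thus

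$$\mathbb P(x_t<-d)\le u^{2-o(1)}d^{-2}\qquad(d\ge u^{0.499}).\tag{A.2}$$

Fix $\vartheta\in(0,1)$. Since $u_{a+1}\ge u_a^{1+o(1)}$, there is $b<t$ with $u_b=u^{\vartheta+o(1)}$. The event $E=\{b<\tau_0<\infty\}$ has probability $u_b^{1+o(1)}$ by Lemma 1. The path

$$h_a=\mathbb E[1_E(1-s_a)]$$

is a shift of norm at most $C\sqrt{\mathbb P(E)}$. It is non-negative and vanishes for $a\le b$. By (9), it is at least $\mathbb P(E)$ when $u_a\le u^{(1+\vartheta)/2}$. By (10), this covers $a=t$ and most $a<t$.

Let $Z$ be the Gaussian variable of this shift, and condition on $\xi-hZ/\|Z\|^2$. This fixes $s_0,\dots,s_b$ and leaves $\lambda=s_bZ/\|Z\|$ standard normal. The event $\{\tau_b\ge t\}$ is an upper half-line in $\lambda$. On it, $s_0,\dots,s_t$ are fixed, and both $x_t$ and $s_tY_t/t$ are affine in $\lambda$, with slopes at least $u^{\vartheta/2+o(1)}$.

*Small drifts.* Take $\vartheta=0.997$. The conditions $\tau_b\ge t$ and $|x_t|\le u^{0.499}$ confine $\lambda$ to an interval of length at most $u^{0.0004}$. Below that interval, either $\tau_b<t$ or $x_t<-u^{0.499}$. For $|\lambda|\le\log(1/u)$, the adjacent lower interval of the same length has at least half the Gaussian measure. With (A.2), this gives

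$$\mathbb P(x_t\le u^{0.499})\le Cu_b\le u^{0.996}.$$

*Unpredictability of switches.* Now take $\vartheta=0.6$ and $d=u^{0.45}$. By (9) and (A.2), the events

$$\{x_t<-d\},\qquad \{\tau_b<t,\ x_t\le d\},\qquad \{x_t>d,\ \tau_t<\infty\}$$

have total probability at most $u^{1.1-o(1)}$. Outside them, a switch at $t$ requires $\tau_b=t$ and $0\le s_tY_t\le d$. By (10), this confines $\lambda$ to an interval of length at most $u^2$. So $\rho_t\le u^{1.09}$.

Similarly, $\tau_b\ge t$ and $|x_t|\le d$ confine $\lambda$ to an interval of length at most $u^{0.15-o(1)}$. Above it we have $x_t>d$, with the same spin history. Comparing the interval with the half-line above it gives, for every $A\in\mathcal G_t$,

$$\mathbb P(A,\ x_t\le d)\le u^{0.14}\,\mathbb P(A,\ x_t>d)+u^{1.09}.\tag{A.3}$$

Let $\pi=\mathbb P(\tau_t<\infty\mid\mathcal G_t)$. The event $\{\pi>u^{0.05}\}$ has probability at most $u^{0.95}$. Applying (A.3) to it gives

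$$\mathbb E\pi^2=\mathbb E[\pi;\tau_t<\infty]\le2u^{1.05}.$$

*The Brownian motion.* Put $p_a=\mathbb P(\tau_t=a\mid\mathcal G_a)$. Since $\mathbb P(a\le\tau_t<\infty\mid\mathcal G_a)\le\pi$, we have

$$\mathbb E\Big(\sum_ap_a\Big)^2\le2\,\mathbb E\Big[\pi\sum_ap_a\Big]=2\,\mathbb E\pi^2\le4u^{1.05}.$$

The variable $m_a=s_t(p_a-1_{\tau_t=a})$ is $\mathcal G_{a+1}$-measurable and orthogonal to $L^2(\mathcal G_a)$. Its variance is $\mathbb P(\tau_t=a)-\mathbb Ep_a^2\le\rho_a$. Add independent Gaussians to the $Tm_a$ to obtain variables $N_a$ of variance $\rho_a$. The added variances total at most $Cu^{1.05}$.

Let $\mathcal F_a$ be generated by $T(L^2(\mathcal G_a)\oplus\mathbb R)$ and the Gaussians added at earlier steps. Set $X_{a+1}-X_a=s_tN_a$. This gives the first property in the lemma.

Unless $n_t\ge2$, we have $(s_a-s_t)/2=-s_t1_{\tau_t<a}$. So (6), (8) and (9) show that the Gaussian error

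$$\xi_a-\xi_t-\sum_{t\le a'<a}N_{a'}$$

has norm at most $Cu^{0.525}$. Its supremum in absolute value is at most $u^{0.52}$, except with probability $u^3$.

Finally, let $\tilde q_a$ be the value that $q_a$ would take if the agent kept the strategy $s_t$. It is $\mathcal G_t$-measurable and equals $q_a$ for $a\le\tau_t$. Let

$$A=\{\sup_{a\ge t}|\tilde q_a-q_t|>u^{0.52}\}.$$

The variation bound for $q$ gives $\mathbb P(A,\ x_t>d)\le u^{0.96-o(1)}$. Then (A.3) gives $\mathbb P(A,\ x_t\le d)\le2u^{1.09}$. By (4), the second property follows. ∎

**Proof of Lemma 4.** Put $v=2^{-j}$, $n=\lceil\beta^{-1/2}\rceil$, $i=\lceil0.99j\rceil$ and $b=t_i$. Discard the events $\{n_b\ge2\}$ and $\{|Y_b|>b/v\}$, together with the exceptional events of Lemma 2 at the times $t_l$, $i\le l\le j$. Since $\|Y_b\|\le Cb$, this discards a mean number of switches at most $Cv^{1.03}$.

Suppose that the agent switches at a time $a$ in cell $j$, with $x_a<-4\sqrt v$. By (10), $b\le v^2a$. Since $s_aY_a\ge0$, we get

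$$\sum_{b\le a'<a}(x_{a'}-x_a)>3a\sqrt v .\tag{A.4}$$

A doubling of the age that starts in cell $j-1$ or $j$ lowers the clock by at most $2\beta v$. As $\beta\to0$, it follows that $2^nt_{j-1}\le t_j$. It also follows that $u_{a'}-u_a\le4\sqrt\beta\,v$ whenever $2^{-n}a\le a'<a$.

Because $t_{l+1}/t_l\to\infty$, cell $l$ contains at most $64\cdot8^{l-j}2^{-n}a$ times $a'<2^{-n}a$. So (A.4) forces one of two alternatives:

- $x_{a'}-x_a\ge\sqrt v$ for some $a'\in[2^{-n}a,a)$;
- $x_{a'}-x_a\ge2^n4^{j-l}\sqrt v/64$ for some $l\in[i,j]$ and some $a'<a$ in cell $l$.

All coupling errors are $o(\sqrt v)$. For the first alternative, use the Brownian motion started at $t_l$ with $l=j-1$. The required increment has probability $p\le Ce^{-c/\sqrt\beta}$. For the second, use the one started at $t_l$, for which $p\le C\exp(-c4^n8^{j-l})$.

In each case the same Brownian motion must also descend to the level $u_{t_l}^{0.51}$, since the agent switches. Conditional Cauchy–Schwarz, the reflection principle and (14) bound the joint probability by $C2^{-l}\sqrt p$. Summing over the alternatives gives at most $Cv\beta^3$. ∎

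## References

[1] Challet D and Zhang Y-C 1997 *Physica A* **246** 407

[2] Marsili M, Challet D and Zecchina R 2000 *Physica A* **280** 522

[3] De Martino A and Marsili M 2001 *J. Phys. A* **34** 2525 (cond-mat/0007397)

[4] Heimel J A F and Coolen A C C 2001 *Phys. Rev. E* **63** 056121 (cond-mat/0012045)

[5] Heimel J A F and De Martino A 2001 Broken ergodicity and memory in the minority game (cond-mat/0108066)

[6] Eastham P R, Blythe R A, Bray A J and Moore M A 2006 *Phys. Rev. B* **74** 020406

[7] Müller M and Wyart M 2015 *Annu. Rev. Condens. Matter Phys.* **6** 177 (arXiv:1406.7669)

[8] Sollich P, Olivier J and Bresch D 2017 *J. Phys. A* **50** 165002 (arXiv:1611.06681)

[9] Panageas I, Patris N, Skoulakis S and Cevher V 2023 Exponential lower bounds for fictitious play in potential games, *NeurIPS*; Anagnostides I, Panageas I, Patris N and Sandholm T 2026 (arXiv:2601.23248)

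[10] Widman K-O 1971 *Manuscripta Math.* **5** 299

[11] Bogachev V I 1998 *Gaussian Measures* (Providence: AMS); Adler R J and Taylor J E 2007 *Random Fields and Geometry* (New York: Springer)
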